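# The deep-discount LP for single-sink buy-at-bulk has integrality gap at most 9.5

Claude

*Autonomous unpublished manuscript*

## Abstract

In the single-sink deep-discount problem, sources in an undirected network send flow to a common sink. Every edge offers the same $k$ cable types, each with a fixed cost and a per-unit cost, both proportional to the length of the edge. Garg, Khandekar, Konjevod, Ravi, Salman and Sinha introduced a natural integer program for this problem and bounded its integrality gap by $O(k)$. Talwar later obtained the constant 216. We show that the gap is at most $9.5$ for every $k$. The proof is a deterministic polynomial-time rounding algorithm. It rests on a sampling inequality that holds against fractional flows, and on a fractional covering argument that chooses the amounts in which demand is gathered.

## 1 Introduction

### 1.1 Motivation

Capacity usually becomes cheaper per unit as more of it is bought. A carrier may lower its rate in return for a larger contract fee, and a thick cable costs less than the thin cables it replaces. A good network therefore gathers small flows into large ones before moving them far.

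Garg et al. [6] modelled this by the *deep-discount* problem and gave a compact integer program for it. Its linear relaxation is a lower bound that can be computed for every instance. The main question left open in [6] is how far that bound can lie below the optimum.

### 1.2 Our results

The problem is defined in Section 2 and the relaxation in Section 4. Throughout, the graph is undirected, there is one sink, and all edges offer the same cable types.

**Theorem 1.1** *There is a deterministic polynomial-time algorithm that converts any feasible solution of the deep-discount LP, of cost $C$, into an integral solution of cost at most $9.5\,C$ that routes along a tree. In particular, the integrality gap is at most $9.5$ for any number of cable types.*

The rounding does not use the path monotonicity constraints of the LP, so the bound also holds without them.

The analysis in [6] bounds the building cost and the routing cost of each source separately. Theorem 1.1 gives such bounds in expectation. It also applies to the buy-at-bulk problem.

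**Corollary 1.2**

(a) *For every feasible LP solution there is a distribution over integral tree solutions such that the expected building cost, and the expected routing cost of each source, are at most $9.5$ times their values in the LP solution.*

(b) *The single-sink buy-at-bulk problem of Section 2.2 has a deterministic $19$-approximation algorithm that routes each demand on one path.*

The proof has two new ingredients.

- Lemma 6.2 bounds the cost of moving demand to a random sample of the sources. It compares this cost with a fractional flow, and it allows an arbitrary charge for continuing from each sampled source.
- Section 6.3 selects the scales at which demand is gathered, using a fractional cover by intervals. This replaces the usual pruning of the cables to a geometric sequence.

### 1.3 Previous work

Salman et al. [17] introduced single-sink buy-at-bulk. Garg et al. [6] bounded the integrality gap of the deep-discount LP by $O(k)$. Independently, Guha, Meyerson and Munagala [12] found a combinatorial constant-factor approximation. The closest work to ours is that of Talwar [18], who rounded the LP within a factor of 216. We have found no smaller bound on this gap in the literature. Friggstad et al. [5] extended his framework to facility location.

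Better approximation ratios came from the random sampling method of Gupta, Kumar, Pál and Roughgarden [13], refined in [14, 10] and derandomized by van Zuylen [19]. Grandoni and Rothvoß [11] reached 20.41 for buy-at-bulk with splittable demands and 40.82 with unsplittable demands. Their algorithms are randomized and are analyzed against an integral optimum.

We use several ideas from earlier work.

- Gathering demand by sampling, and rounding it without bias along a tree, come from [13].
- For sampled distances, the counterpart of Lemma 6.2 against an integral solution is the core detouring bound of Eisenbrand et al. [4].
- A concave cost is decomposed into rent-or-buy costs as in [7, 8].
- LP solutions are used to derandomize sampling in [19].
- Our logarithmic weights are related to the randomly shifted geometric scales of [3].

### 1.4 Outline of the paper

Section 2 defines the problems, and Section 3 records the structure we need. Section 4 states the LP and derives a lower bound from it. Sections 5 and 6 describe and analyze the rounding. Section 7 concludes.

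## 2 Problem definition and reductions

### 2.1 The deep-discount problem

We are given a connected undirected graph $G=(V,E)$ with edge lengths $l\ge0$ and a sink $t$. The shortest-path distance is denoted by $d$. Distinct sources $v_1,\dots,v_n\ne t$ have demands $w_j>0$. Let $D=\sum_jw_j$, and let $w_{\min}$ be the smallest demand.

Cable type $i$ has price $p_i$ and rate $r_i$. As in [6], we assume
$$0=p_0<p_1<\dots<p_{k-1},\qquad 1=r_0>r_1>\dots>r_{k-1}\ge0 .$$
Sending $x$ units over an edge with cable $i$ costs $p_i+r_ix$ per unit of length. We must route all demands to $t$ at minimum total cost. All data are rational.

### 2.2 The buy-at-bulk problem

Here a cable type has a capacity and a cost per unit of length. Any number of copies may be installed on an edge, and the installed capacity must support the flow. We take the demands to be integers and, as in [6], let the smallest cable have capacity 1 and cost 1. By [6, Section 2.3], a $\rho$-approximation for deep-discount gives a $2\rho$-approximation for buy-at-bulk with the same routes.

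## 3 Structure of the costs and of the solutions

Define
$$g(x)=\min_i\bigl(p_i+r_i\min\{x,D\}\bigr),\qquad \sigma(x)=g(x)/x .$$
The function $g$ is concave, nondecreasing and piecewise linear. It vanishes only at $0$ and is constant on $[D,\infty)$. The average rate $\sigma$ is nonincreasing.

A *load vector* $y\ge0$ assigns an amount $y_j$ to each source. A flow *routes* $y$ if its net outflow is $y_j$ at each $v_j$ and zero at all other vertices except $t$. An edge carrying $x$ units in either direction costs $g(x)$ times its length. Since $g$ is monotone and subadditive, a sum of flows costs at most the sum of their costs.

The following uncrossing argument is standard.

**Lemma 3.1** *A flow routing $w$ can be converted in polynomial time into a deep-discount solution of no greater cost. The solution is a tree, and its cable types are nondecreasing toward $t$.*

*Proof.* Suppose the support contains an undirected cycle. If all flow on the cycle has the same orientation, reduce it until an edge becomes empty. Otherwise, we can push flow around the cycle in either direction until an edge becomes empty. The cost is concave between these two extremes, so one of them does not increase it.

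Repeating this leaves a tree directed toward $t$. Its loads are at most $D$ and are nondecreasing toward $t$. On each edge install the cable of largest index that minimizes $p_i+r_ix$ at the load $x$. This index is nondecreasing in $x$. ∎

We also need the supporting lines of $g$. For $0\le p\le g(D)$, let
$$r(p)=\max_b\frac{g(b)-p}{b},$$
where $b>0$ ranges over the breakpoints of $g$. Let $m(p)$ be the smallest maximizer. Then $g(x)\le p+r(p)x$ for all $x\ge0$, with equality at $x=m(p)$.

The function $r$ is convex and strictly decreasing, and $r(g(D))=0$. Its derivative is $-1/m(p)$ except at finitely many points, and $m$ is nondecreasing. While $m(p)$ equals a given breakpoint $b$, the value $r(p)$ falls from the left slope of $g$ at $b$ to the right slope. Now $g(x)$ is the sum, over its breakpoints $b$, of $\min\{x,b\}$ times the drop in slope at $b$. Hence
$$g(x)=\int_0^{g(D)}\frac{\min\{x,m(p)\}}{m(p)}\,dp. \tag{1}$$

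## 4 Linear program formulation and a lower bound

### 4.1 Overview of the algorithm

We gather the demand at increasing *scales*. Informally, at scale $M$ there is about one occupied source per $M$ units of demand.

There are two ways to pass to a larger scale. A *tree step* redistributes the demand along a Steiner tree, and is cheap when $g$ changes little between the two scales. A *star step* sends the demand along shortest paths to selected sources, and is cheap when $\sigma$ changes little. The LP solution gives an upper bound on the cost of every possible step. We use the sequence of steps with the smallest total bound.

### 4.2 Integer program formulation

Replace each edge by two opposite arcs. The variable $z_a^i$ says whether cable $i$ is installed on arc $a$. The variable $f^j_{a,i}$ is the fraction of demand $j$ that uses this cable. Write $f_a^j=\sum_if^j_{a,i}$. The formulation of [6] is

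$$
\begin{array}{lll}
\min & \displaystyle\sum_{a,i}p_il_az_a^i+\sum_jw_j\sum_{a,i}r_il_af^j_{a,i} & \\[2mm]
\text{(i)} & f^j(\delta^+(v_j))-f^j(\delta^-(v_j))\ge1 & \forall j\\
\text{(ii)} & f^j(\delta^+(v))=f^j(\delta^-(v)) & \forall j,\ v\notin\{v_j,t\}\\
\text{(iii)} & \displaystyle\sum_{a\in\delta^-(v)}\sum_{i\ge q}f^j_{a,i}\le\sum_{a\in\delta^+(v)}\sum_{i\ge q}f^j_{a,i} & \forall j,\ q,\ v\notin\{v_j,t\}\\
\text{(iv)} & f^j_{a,i}\le z_a^i & \forall j,a,i\\
\text{(v)} & \sum_iz_a^i\ge1 & \forall a\\
\text{(vi)} & z,f\ \text{nonnegative integers.} &
\end{array}
$$

The display in [6] omits the inflow term in (i). We include it because the accompanying text requires each unit of flow to reach the sink.

The first sum in the objective is the *building cost*. The term with coefficient $w_j$ is the *routing cost* of source $j$. The LP is obtained by dropping integrality. The solution in Lemma 3.1 satisfies all the constraints once the free cable $0$ is placed on the unused arcs.

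Fix a feasible LP solution $(z,f)$ of cost $C$. Scaling down if necessary, we assume that every $f^j$ is a unit flow from $v_j$ to $t$. This does not increase the cost.

### 4.3 A lower bound for each scale

For an arc $a$ and $\theta\ge0$, let $x_a(\theta)$ be the total demand of the sources $j$ with $f_a^j>\theta$. Define
$$B(M)=\sum_al_a\int_0^\infty\min\{x_a(\theta),M\}\,d\theta .$$
This function can be evaluated by sorting. It is concave and nondecreasing with $B(0)=0$, so $B(M)/M$ is nonincreasing.

**Lemma 4.1** *We have*
$$\int_0^{g(D)}\frac{B(m(p))}{m(p)}\,dp\le C\qquad\text{and}\qquad \sigma(D)\sum_jw_j\,d(v_j,t)\le C.$$

*Proof.* We use the greedy formula for the Lovász extension [15]. Fix an arc $a$, and number the sources in nonincreasing order of $f_a^j$. Let
$$\gamma_j=g(w_1+\dots+w_j)-g(w_1+\dots+w_{j-1}).$$
Then $\int_0^\infty g(x_a(\theta))\,d\theta=\sum_j\gamma_jf_a^j$.

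By concavity, $\sum_{j\in J}\gamma_j\le g(w(J))\le p_i+r_iw(J)$ for every set $J$ of sources and every cable $i$. Hence $\sum_j(\gamma_j-r_iw_j)^+\le p_i$. Constraint (iv) now gives
$$\sum_j\gamma_jf^j_{a,i}\le p_iz_a^i+r_i\sum_jw_jf^j_{a,i}.$$
Multiplying by $l_a$ and summing over $i$ and $a$, we get
$$\sum_al_a\int_0^\infty g(x_a(\theta))\,d\theta\le C .$$
The first claim follows from (1). For the second, use $g(x)\ge\sigma(D)x$ on $[0,D]$, together with $\sum_al_af_a^j\ge d(v_j,t)$. ∎

## 5 The rounding algorithm

### 5.1 Tariffs

The steps are planned from the largest scale downward and then carried out in the opposite order. The loads are not yet known during planning, so we keep a bound that holds for all loads.

**Definition 5.1 (Tariff)** *A tariff consists of numbers $c,\varphi_j,\pi_j\ge0$ and a procedure that routes any load vector $y$ at cost at most*
$$c+\sum_{j:\,y_j>0}(\varphi_j+\pi_jy_j). \tag{2}$$
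*Its value at scale $M$ is $c+\sum_jw_j(\pi_j+\varphi_j/M)$.*

The value at scale $w_{\min}$ is an upper bound on the cost of routing the actual demands $w$.

We begin with the *direct tariff*, which sends every load to $t$ along a shortest path. It has $c=0$, $\pi_j=0$ and $\varphi_j=g(D)\,d(v_j,t)$.

Each step below takes two scales $M<M'$ and a tariff $(c,\varphi,\pi)$ intended for scale $M'$. It produces a tariff $(\bar c,\bar\varphi,\bar\pi)$ intended for scale $M$.

### 5.2 The tree step

For each arc let $h_a=\min\{\theta\ge0:x_a(\theta)\le M\}$, and put
$$L=\sum_al_ah_a,\qquad R_j=\sum_al_a(f_a^j-h_a)^+ .$$
The new tariff is
$$\bar c=c+2g(M'/2)L,\qquad \bar\varphi_j=2g(M'/2)R_j,\qquad \bar\pi_j=\pi_j+\varphi_j/M' .$$

Given $y$, its procedure builds a Steiner tree $K$ connecting $t$ to the set $A$ of sources with positive load. We use the algorithm of [1, 9]. It returns a tree of length at most twice the cost of any fractional edge capacities that put at least one unit across every cut separating a vertex of $A$ from $t$.

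Root $K$ at $t$ and list $A$ in depth-first order. Represent the loads, in this order, by consecutive half-open intervals of lengths $y_j$. For a shift $\xi\in[0,M')$, let $y'_j$ be $M'$ times the number of points of $\xi+M'\mathbb Z$ in the interval of $j$. There is a unique flow on $K$ that changes $y$ into $y'$, with the sink absorbing or supplying the difference in total load.

At most $|A|+1$ different vectors $y'$ arise. The procedure chooses the one that minimizes the cost of this flow plus the bound (2) for $y'$. It then calls the old procedure on $y'$.

### 5.3 The star step

Let $p+rx$ be a supporting line of $g$ at $M$. Then $p,r\ge0$ and $\sigma(M)=r+p/M$. We identify sources with their indices and put $\pi_t=0$. For a set $S$ of sources, define
$$Z(S)=\sum_{s\in S}\varphi_s+\sum_jw_j\min_{s\in S\cup\{t\}}\bigl(\sigma(M)\,d(v_j,s)+\pi_s\bigr).$$

Consider a random set that contains each source $j$ independently with probability $\min\{1,w_j/M'\}$. By the method of conditional expectations, find a set $S$ for which $Z(S)$ is at most its expectation. Each conditional expectation can be computed exactly by sorting the terms of each minimum.

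Let $s(j)$ attain the minimum for source $j$. The new tariff is
$$\bar c=c+\sum_{s\in S}\varphi_s,\qquad \bar\varphi_j=p\,d(v_j,s(j)),\qquad \bar\pi_j=r\,d(v_j,s(j))+\pi_{s(j)} .$$
Its procedure sends each load $y_j$ to $s(j)$ along a shortest path and calls the old procedure on the resulting loads.

### 5.4 Choosing the scales

Set $\epsilon=0.001$ and $\kappa=0.607$, so that $\kappa^2>1/e$. Let $X_i=(1+\epsilon)^iw_{\min}$ for $0\le i\le N$, where $N$ is the first index with $X_N\ge D/\epsilon$.

The *scale graph* has nodes $X_0,\dots,X_N$. For every two nodes $M<M'$ it has two arcs from $M$ to $M'$:

- a *tree arc* of cost $2g(M'/2)\,B(M)/M$;
- a *star arc* of cost $2\sigma(M)\,B(\kappa^2M')$.

> **Algorithm Round**$(z,f)$
>
> 1. Find a cheapest path from $X_0$ to $X_N$ in the scale graph.
> 2. Start with the direct tariff. For each arc of the path, from last to first, apply the corresponding step.
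> 3. Run the procedure of the final tariff on the demands $w$.
> 4. Convert the resulting flow into a tree by Lemma 3.1.

The number $N$ is polynomial in the input size, and each procedure calls its predecessor once. The algorithm therefore runs in polynomial time.

## 6 Analysis

We first show that a step increases the value of the tariff by at most the cost of its arc. We then bound the cost of a cheapest path in the scale graph.

### 6.1 Cost of a tree step

**Lemma 6.1** *A tree step produces a valid tariff. Its value at $M$ exceeds the old value at $M'$ by $2g(M'/2)B(M)/M$.*

*Proof.* The arc capacities $h_a+\sum_{j\in A}(f_a^j-h_a)^+$ support the unit flow $f^j$ for every $j\in A$. Therefore
$$l(K)\le2\Bigl(L+\sum_{j\in A}R_j\Bigr).$$

Choose the shift $\xi$ uniformly at random, so that $\mathbb E\,y'_j=y_j$. The set $J$ of sources below an edge of $K$ is consecutive in depth-first order. Thus $y'(J)$ is $y(J)$ rounded up or down to a multiple of $M'$, without bias. If $\eta$ is the fractional part of $y(J)/M'$, the expected amount of flow on the edge is
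$$\mathbb E\,|y(J)-y'(J)|=2\eta(1-\eta)M'\le M'/2 .$$
By Jensen's inequality, the flow on $K$ has expected cost at most $g(M'/2)\,l(K)$.

Every positive $y'_j$ is at least $M'$. Hence the bound (2) for $y'$ has expectation at most $c+\sum_j(\pi_j+\varphi_j/M')y_j$. The best shift does at least as well as a random one, so the new tariff is valid.

Finally, the definition of $h_a$ gives
$$\int_0^\infty\min\{x_a(\theta),M\}\,d\theta=Mh_a+\sum_jw_j(f_a^j-h_a)^+ .$$
Thus $L+\sum_jw_jR_j/M=B(M)/M$, which proves the claim about the value. ∎

### 6.2 Cost of a star step

The next lemma holds for arbitrary charges $\psi$. This is why a star step needs no subsequent rebalancing of the loads.

**Lemma 6.2** *Give each source $j$ a charge $\psi_j\ge0$, and let $\psi_t=0$. Let $S$ contain each source $j$ independently with probability $\min\{1,w_j/M\}$, and put*
$$\Psi_S(v)=\min_{s\in S\cup\{t\}}\bigl(d(v,s)+\psi_s\bigr).$$
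*Then*
$$\sum_jw_j\bigl(\mathbb E\,\Psi_S(v_j)-\psi_j\bigr)\le2B(M/e).$$

*Proof.* Removing elements of $S$ can only increase $\Psi_S$. We may therefore lower the sampling probabilities to $1-e^{-w_j/M}$.

Regard every edge as a line segment, and extend $d$ to its interior points. For each source $j$, define the potential
$$F_j(v)=\mathbb E\bigl(\Psi_S(v)-d(v,v_j)-\psi_j\bigr)^+ .$$
It is continuous and piecewise linear on every edge. Also $F_j(t)=0$ and $F_j(v_j)\ge\mathbb E\,\Psi_S(v_j)-\psi_j$.

We bound how fast these potentials can fall along an arc $a$. Parametrize the arc by $\xi\in[0,l_a]$. For $s$ a source or the sink, the *key* $k_s(\xi)=d(\xi,s)+\psi_s$ is piecewise linear with slopes $\pm1$. For all but finitely many $\xi$, all keys are differentiable and equal keys have equal slopes. Fix such a $\xi$. Call $s$ *rising* or *falling* according to the slope of its key, and order the sources and the sink by nondecreasing key.

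Let $\mathcal E_j$ be the event that $j$ is rising and that the first member of $S\cup\{t\}$ is falling and comes after $j$. Put $q_j=\Pr[\mathcal E_j]$. The derivative of $(\Psi_S-k_j)^+$ is at least $-2$, and it is nonnegative outside $\mathcal E_j$. Hence
$$-F_j'(\xi)\le2q_j. \tag{3}$$

We claim that
$$\sum_jw_jq_j\le M/e. \tag{4}$$
Partition $[0,\infty)$ as follows. The sources $s$ that precede $t$ receive consecutive intervals of lengths $w_s/M$, in order, and $t$ receives the remaining half-line. The first member of $S\cup\{t\}$ is then distributed as the owner of a random point $\tau$ with density $e^{-\tau}$.

Let $U(\tau)$ be the measure of the part of $[0,\tau]$ with rising owners. If the owner of $\tau$ is falling, then $U'(\tau)=0$, and the sources for which $\mathcal E_j$ occurs have total demand $M\,U(\tau)$. Otherwise $U'(\tau)=1$ and no $\mathcal E_j$ occurs. Integration by parts gives
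$$\frac1M\sum_jw_jq_j=\int_0^\infty U(1-U')e^{-\tau}d\tau=\int_0^\infty\Bigl(U-\frac{U^2}2\Bigr)e^{-\tau}d\tau .$$
Since $0\le U(\tau)\le\tau$, the last integral is at most
$$\int_0^1\Bigl(\tau-\frac{\tau^2}2\Bigr)e^{-\tau}d\tau+\frac12\int_1^\infty e^{-\tau}d\tau=\frac1{2e}+\frac1{2e}.$$
This proves (4).

Combining (3) and (4) with $q_j\le1$, we obtain
$$-\sum_jw_jf_a^jF_j'(\xi)\le2\int_0^\infty\sum_{j:\,f_a^j>\theta}w_jq_j\,d\theta\le2\int_0^\infty\min\{x_a(\theta),M/e\}\,d\theta .$$
Integrate over $\xi$ and sum over all arcs. The right side becomes $2B(M/e)$. Each $f^j$ is a unit flow from $v_j$ to $t$, so the left side becomes $\sum_jw_j(F_j(v_j)-F_j(t))$. ∎

**Lemma 6.3** *A star step produces a valid tariff. Its value at $M$ exceeds the old value at $M'$ by at most $2\sigma(M)B(M'/e)\le2\sigma(M)B(\kappa^2M')$.*

*Proof.* Moving a positive load $y_j$ costs at most $(p+ry_j)\,d(v_j,s(j))$. Afterwards only sources in $S$ have positive load. The old procedure therefore costs at most $c+\sum_{s\in S}\varphi_s+\sum_j\pi_{s(j)}y_j$. This proves validity.

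Since $\sigma(M)=r+p/M$, the new value at $M$ equals $c+Z(S)$. Apply Lemma 6.2 at scale $M'$ with $\psi_j=\pi_j/\sigma(M)$. By the choice of $S$,
$$Z(S)\le\sum_jw_j(\pi_j+\varphi_j/M')+2\sigma(M)B(M'/e).\qquad∎$$

### 6.3 Cost of the sequence of scales

We construct a fractional cover of the scales by intervals, each of which can be crossed in one step. The intervals attached to a supporting line of $g$ are paid for by that line's contribution to the integral in Lemma 4.1.

The construction uses six thresholds $\tau_h$ with weights $\omega_h$.

| $h$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\tau_h$ | $1/6$ | $1/4$ | $1/3$ | $4/5$ | $6/7$ | $10/11$ |
| $\omega_h$ | $1.32$ | $0.40$ | $1.23$ | $1.23\kappa$ | $0.40\kappa$ | $1.32\kappa$ |

For $s\in[0,1]$ and $u\in[0,\infty]$, put
$$W(s)=\sum_{h:\,\tau_h<s}\omega_h,\qquad \Phi(s)=\sum_{h:\,\tau_h<s}\omega_h\tau_h\ln\frac s{\tau_h},$$
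$$\alpha(u)=\frac2{2+u},\qquad \beta(u)=\frac u{1+u}.$$

**Lemma 6.4** *For every $u\in[0,\infty]$, the numbers $\alpha=\alpha(u)$ and $\beta=\beta(u)$ satisfy*

(a) $\max\{W(\alpha)+\kappa W(\beta),\ \kappa W(\alpha)+W(\beta)\}\le2.95(1+\kappa)$;

(b) $\Phi(\alpha)+\Phi(\beta)\ge1$.

*Proof.* The substitution $u\mapsto2/u$ exchanges $\alpha$ and $\beta$. For $(u_1,u_2,u_3)=(10,6,4)$ we have $\alpha(u_h)=\tau_h$ and $\beta(u_h)=\tau_{7-h}$.

(a) By symmetry assume $u\ge\sqrt2$. Then $\alpha\le2-\sqrt2\le\beta$, and the maximum is $\kappa W(\alpha)+W(\beta)$. For $h\le3$, the thresholds $h$ and $7-h$ contribute the following amounts to it:

- $\omega_h$, because $\tau_h<\beta$;
- $\kappa\omega_h$ if $\tau_h<\alpha$, that is, if $u<u_h$;
- $\omega_{7-h}=\kappa\omega_h$ if $\tau_{7-h}<\beta$, that is, if $u>u_h$.

The last two cases exclude each other, and $\omega_1+\omega_2+\omega_3=2.95$.

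(b) Both $\ln\alpha$ and $\ln\beta$ are concave functions of $\ln u$. Hence $\Phi(\alpha)+\Phi(\beta)$ is concave in $\ln u$ between consecutive points of $\{1/5,1/3,1/2,4,6,10\}$. For $u\ge10$ we have $\Phi(\alpha)=0$, and $\Phi(\beta)$ is increasing. By symmetry it suffices to check $u=4,6,10$. The values below are rounded down.

| $u$ | $\alpha$ | $\beta$ | $\Phi(\alpha)$ | $\Phi(\beta)$ |
|---|---|---|---|---|
| 4 | $1/3$ | $4/5$ | 0.1812 | 0.8203 |
| 6 | $1/4$ | $6/7$ | 0.0892 | 0.9119 |
| 10 | $1/6$ | $10/11$ | 0 | 1.0022 |

In each row the last two entries sum to more than 1. ∎

We now define the cover. For $0<p<g(D)$, write $r=r(p)$, $m=m(p)$ and $u=rm/(\kappa p)$. Then
$$\alpha(u)=\frac p{p+rm/(2\kappa)},\qquad \beta(u)=\frac r{r+\kappa p/m}. \tag{5}$$
For each $h$ we attach up to two intervals to $p$.

- If $\tau_h<\alpha(u)$, take the *tree interval*
$$\{X:\ X\ge m/\kappa,\ \ g(X/2)\le p/\tau_h\}.$$
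Its cost is $2(p/\tau_h)\,B(m/\kappa)\,\kappa/m$, and its weight is $\omega_h\tau_h\,dp/p$.

- If $\tau_h<\beta(u)$, take the *star interval*
$$\{X>0:\ X<m/\kappa,\ \ \sigma(X)\le r/\tau_h\}.$$
Its cost is $2(r/\tau_h)\,B(\kappa m)$, and its weight is $\omega_h\tau_h\,dp/(mr)=\omega_h\tau_h\,|dr|/r$.

The *total cost* of the cover is the integral of the costs with respect to these weights, summed over $h$.

**Lemma 6.5** *The total cost of the cover is at most $5.9(1+\kappa)C=9.4813\,C$.*

*Proof.* The intervals attached to $p$ contribute
$$\frac2m\Bigl(W(\alpha)\,\kappa B(m/\kappa)+W(\beta)\,B(\kappa m)\Bigr)dp .$$
For any $x\ge0$, consider the quantity
$$W(\alpha)\min\{\kappa x,m\}+W(\beta)\min\{x,\kappa m\}.$$
It is at most $(\kappa W(\alpha)+W(\beta))x$, and also at most $(W(\alpha)+\kappa W(\beta))m$. By Lemma 6.4(a), it is therefore at most $2.95(1+\kappa)\min\{x,m\}$.

Put $x=x_a(\theta)$, integrate over $\theta$, and sum over the arcs with coefficients $l_a$. This shows that the contribution of $p$ is at most $5.9(1+\kappa)\,B(m)\,dp/m$. Lemma 4.1 completes the proof. ∎

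**Lemma 6.6** *Every $X>0$ lies in intervals of total weight at least 1.*

*Proof.* Since $m(p)$ is nondecreasing, there is a $p^*\in[0,g(D)]$ with $m(p)\le\kappa X$ for $p<p^*$ and $m(p)>\kappa X$ for $p>p^*$. Put
$$r^*=r(p^*),\qquad P=p^*+r^*X/2,\qquad Q=r^*+p^*/X .$$
The line $p^*+r^*x$ lies above $g$. Therefore $g(X/2)\le P$ and $\sigma(X)\le Q$. For the same reason, every $p$ satisfies
$$p+rm=g(m)\le p^*+r^*m. \tag{6}$$

Suppose $p<p^*$. Since $1/(2\kappa)<1$, a convex combination of this inequality and (6) gives
$$p+\frac{rm}{2\kappa}\le p^*+\frac{r^*m}{2\kappa}\le P .$$
By (5), the tree interval for $h$ therefore exists whenever $\tau_hP<p<p^*$. It contains $X$, because $X\ge m/\kappa$ and $g(X/2)\le P<p/\tau_h$. These tree intervals have total weight $\Phi(p^*/P)$.

Suppose instead that $p>p^*$, so that $r<r^*$. Divide (6) by $m$ and take a convex combination with $r<r^*$. This gives
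$$r+\frac{\kappa p}m\le r^*+\frac{\kappa p^*}m\le Q .$$
By (5), the star interval for $h$ therefore exists whenever $\tau_hQ<r<r^*$. It contains $X$, because $X<m/\kappa$ and $\sigma(X)\le Q<r/\tau_h$. These star intervals have total weight $\Phi(r^*/Q)$.

For $u^*=r^*X/p^*\in[0,\infty]$ we have $p^*/P=\alpha(u^*)$ and $r^*/Q=\beta(u^*)$. Lemma 6.4(b) finishes the proof. ∎

**Lemma 6.7** *The scale graph has a path from $X_0$ to $X_N$ of cost at most $9.4813(1+\epsilon)C$.*

*Proof.* Let $V_i$ be the least cost of a path from $X_0$ to a node of index at least $i$. Then $0=V_0\le V_1\le\dots\le V_N$.

Consider an interval of the cover that meets $\{X_0,\dots,X_{N-1}\}$ in the points $X_b,\dots,X_{b'}$. We claim that $V_{b'+1}-V_b$ is at most $1+\epsilon$ times the cost of the interval.

Take a path attaining $V_b$, and let it end at $X_i$. If $i>b'$, the difference is zero. Otherwise $X_i$ lies in the interval, and we append the arc from $X_i$ to $X_{b'+1}=(1+\epsilon)X_{b'}$ of the same type as the interval. For a tree interval this arc costs
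$$2g(X_{b'+1}/2)\frac{B(X_i)}{X_i}\le2(1+\epsilon)\frac p{\tau_h}\cdot\frac{B(m/\kappa)}{m/\kappa}.$$
For a star interval it costs
$$2\sigma(X_i)B(\kappa^2X_{b'+1})\le2(1+\epsilon)\frac r{\tau_h}B(\kappa m).$$
This proves the claim.

Integrate the claim over the cover. By Lemma 6.6, each nonnegative difference $V_{i+1}-V_i$ is counted with total weight at least 1. So $V_N$ is at most $1+\epsilon$ times the total cost of the cover, and Lemma 6.5 applies. ∎

### 6.4 Total cost

*Proof of Theorem 1.1.* By Lemma 4.1, the value of the direct tariff at scale $X_N$ is
$$\frac{g(D)}{X_N}\sum_jw_j\,d(v_j,t)\le\frac D{X_N}\,C\le\epsilon C .$$
By Lemmas 6.1 and 6.3, each step increases the value by at most the cost of its arc. By Lemma 6.7, the value of the final tariff at scale $X_0=w_{\min}$ is at most
$$\bigl(9.4813(1+\epsilon)+\epsilon\bigr)C\le9.5\,C .$$
Its procedure routes $w$ within this cost, and Lemma 3.1 turns the flow into an integral tree solution. ∎

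*Proof of Corollary 1.2.* Part (b) follows from Theorem 1.1 and Section 2.2.

For (a) we use a separation argument, as in [2]. Assign to each solution the vector consisting of its building cost and its $n$ routing costs per unit of demand. Let $\mathbf c$ be the vector of the LP solution. There are finitely many tree solutions with one cable on each edge. Let $\mathcal P$ be the set of vectors that dominate a convex combination of their vectors.

Suppose $9.5\,\mathbf c\notin\mathcal P$. Then some $\mu=(\mu_0,\dots,\mu_n)\ge0$ satisfies $\mu\cdot\mathbf x>9.5\,\mu\cdot\mathbf c$ for the vector $\mathbf x$ of every such tree solution. By a small perturbation, we may take $\mu$ positive and rational.

The LP constraints do not involve the demands. Theorem 1.1 therefore applies to the same LP solution with demands $\mu_j/\mu_0$. It gives a tree solution with $\mu\cdot\mathbf x\le9.5\,\mu\cdot\mathbf c$, a contradiction. ∎

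## 7 Conclusion

The deep-discount LP is always within a factor of $9.5$ of the integral optimum, and a solution meeting this bound can be found deterministically.

For particular costs the same two steps give more. In the rent-or-buy case $g(x)=\min\{x,m\}$, use a star step from $w_{\min}$ to $\sqrt e\,m$, followed by a tree step to an arbitrarily large scale. (The proofs of Lemmas 6.1 and 6.3 do not need $M<M'$.) The two steps cost at most
$$2B(m/\sqrt e)+\frac2{\sqrt e}B(\sqrt e\,m)\le\Bigl(2+\frac2{\sqrt e}\Bigr)B(m).$$
Here Lemma 4.1 gives $B(m)\le C$, so the gap in this case is below $3.22$.

### 7.1 Open questions

The exact integrality gap remains unknown, and we do not expect $9.5$ to be tight. Our tree steps lose a factor of 2 against the Steiner tree relaxation, whereas the bidirected relaxation has gap at most $1.898$ [16]. We have not re-optimized the cover to use this.

Our analysis also uses the LP solution only through the function $B$, one scale at a time. A much smaller bound may require a rounding that reuses the same edges at several scales.
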